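\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\title{Sharp minimax bounds for a nonparametric autoregression
with $m$-wise independent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Chi}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\nn}{\mathsf{n}}
\DeclareMathOperator{\Law}{Law}
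\DeclareMathOperator{\Var}{Var}

\begin{document}
\maketitle

\begin{abstract}
The coefficient of a stable time-varying autoregression is estimated at a
point, under absolute error loss, when only every $m$ of the noise variables
are known to be independent. Their common density is standardized and has a
bounded fourth moment. No stationarity or mixing is assumed. For $m\le3$ no
estimator is uniformly consistent. If the density is Gaussian and $m=2$ or
$3$, the minimax risk for Lipschitz coefficients is of exact order
$(\ln n)^{-1/2}$. For each $m\ge4$ we find the exact minimax constant on the
weak H\"older classes of regularity $1<\beta<2$. It is a Gauss--Hermite sum,
and it is larger than the constant for independent noise by a factor
$1+\pi^2/(6m)+o(1/m)$.
\end{abstract}

{\bf AMS Subject Classification:} primary 62G08, 62M10; secondary 62G20, 62C20.

\section{Introduction}

Let the observations follow the equation
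\begin{equation}\label{1.1}
y_k=S(x_k)\,y_{k-1}+\xi_k\,,\qquad x_k=k/n\,,\quad 1\le k\le n\,.
\end{equation}
Here $y_0$ is a fixed number, and the $\xi_k$ have a common distribution with
mean zero and variance one. The quantity to be estimated is the value of the
unknown function $S$ at a point $z_0\in(0,1)$.

Throughout the paper we fix $1<\beta<2$ and put
\begin{equation}\label{1.2}
h=n^{-\frac1{2\beta+1}}\,,\qquad
\varphi_n=\sqrt{nh}=h^{-\beta}\,,\qquad
I=\{k:\ |x_k-z_0|\le h\}\,.
\end{equation}
Arkoun and Pergamenchtchikov \cite{AP} studied the kernel estimator
\begin{equation}\label{1.3}
\wh S_n=\frac{1}{A_n}\sum_{k\in I}y_{k-1}y_k\,\Chi_{(A_n\ge\kappa_nnh)}\,,
\qquad A_n=\sum_{k\in I}y_{k-1}^2\,,
\end{equation}
where $\kappa_n>0$, $\kappa_n\to0$ and $h/\kappa_n^2\to0$. They proved that
for independent noise it has the optimal rate $\varphi_n$ and, on weak
H\"older classes, the optimal constant $1/\sqrt\pi$. Their risk is robust: it
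contains a supremum over all noise densities with a bounded fourth moment.

We determine how far this robustness extends to the \emph{joint} distribution
of the noise. We assume only that any $m$ of the variables $\xi_k$ are
independent. No comparison of distributions of dimension at most $m$, at any
lags, can tell such a noise from an independent one. In a regression model
pairwise independence already preserves the convergence rate, because kernel
estimators are linear in the noise. In \eqref{1.1} the noise also generates
the regressors, and the answer is different.

First we treat $m\le3$. We construct a trajectory which, with probability
bounded away from zero, can be produced by two different constant
coefficients. So the robust risk does not even tend to zero. When the $\xi_k$
are known to be Gaussian and $m=2$ or $3$, uniformly consistent estimation is
possible, but the optimal rate is only $\sqrt{\ln n}$.

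Then we treat $m\ge4$. The rate is now $\varphi_n$, and we prove a lower bound
whose constant is strictly larger than $1/\sqrt\pi$ for every $m$. This
constant is a weighted sum over the zeros of the Hermite polynomial of degree
$2\lfloor(m+4)/8\rfloor$. The estimator \eqref{1.3} attains it for all $m\ge4$
at once. It follows that the efficiency theorem of \cite{AP} holds for
$m_n$-wise independent noise if and only if $m_n\to\infty$, however slowly.

Weak H\"older classes and the robust risk are due to Galtchouk and
Pergamenshchikov \cite{GP}. For time-varying autoregressions, optimal rates
for recursive estimators are given in \cite{MPR}, adaptive rates in \cite{Ar},
an efficient sequential procedure in \cite{AP2}, and faster rates for
one-sided noise in \cite{GJ}. These papers assume independent noise. Inference
with dependent white noise is developed in \cite{RT,FZ} under stationarity and
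mixing conditions. We know of no earlier minimax bound for an autoregression
under $m$-wise independence.

The central limit theorem is known to fail under $m$-wise independence, see
\cite{Ja,Pr,BP}. The link between limited independence and the classical
moment problem is used in \cite{BGP}, and quadratic forms in $m$-wise
independent signs are studied in \cite{DKN}. Those results describe a given
statistic, while a minimax lower bound has to cover all estimators. We borrow
two ideas for turning approximate independence into exact independence: mixing
with compensating distributions, from \cite{AGM}, and duality combined with
hypercontractivity, from \cite{OZ}.

Section 2 states the theorems. The lower bounds are proved in Section 3 and
the upper bounds in Section 4. The auxiliary lemmas are collected in the
Appendix.

\section{Main results}

Fix $\sigma^*\ge3$. As in \cite{AP}, let $\cP$ be the set of probability
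densities $p$ on $\bbr$ with
\[
\int x\,p(x)\dd x=0\,,\qquad\int x^2p(x)\dd x=1\,,\qquad
\int x^4p(x)\dd x\le\sigma^*\,.
\]
We write $G$ for a standard Gaussian variable and $p_0\in\cP$ for its density.

Let $\cQ_m(p)$ be the set of distributions $Q$ of $(\xi_1,\dots,\xi_n)$ under
which any $m$ or fewer coordinates are independent with density $p$. For an
estimator $\wt S_n$, that is, a measurable function of $y_1,\dots,y_n$, define
\begin{equation}\label{2.1}
\cR^{p}_{n,m}(\wt S_n,S)=\sup_{Q\in\cQ_m(p)}\E_{S,Q}|\wt S_n-S(z_0)|\,,
\qquad
\cR_{n,m}=\sup_{p\in\cP}\cR^p_{n,m}\,.
\end{equation}
The expectation $\E_{S,Q}$ refers to \eqref{1.1} with coefficient $S$ and
noise distribution $Q$. These risks are nonincreasing in $m$, and $\cR_{n,n}$
is the risk of \cite{AP}.

For $K>0$ and $0<\e<1$ we use the {\em stable Lipschitz class}
\[
\Theta_{K,\e}=\{S\in C^1[0,1]:\ \|S\|\le1-\e\,,\ \|\dot S\|\le K\}\,,
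\]
where $\|\cdot\|$ is the uniform norm. The first lower bound needs only
constant functions, so no smoothness assumption can improve it.

\begin{theorem}\label{Th.2.1}
Let $m\le3$ and $0<\e<1$.
\begin{enumerate}
\item[\rm(i)] There is a bounded density $p\in\cP$ with compact support such
that
\[
\liminf_{n\to\infty}\ \inf_{\wt S_n}\ \sup_{|\theta|\le1-\e}\
\cR^p_{n,m}(\wt S_n,\theta)>0\,.
\]
\item[\rm(ii)] For the Gaussian density,
\[
\liminf_{n\to\infty}\ \inf_{\wt S_n}\ \sup_{|\theta|\le1-\e}\
\sqrt{\ln n}\ \cR^{p_0}_{n,m}(\wt S_n,\theta)>0\,.
\]
\end{enumerate}
\end{theorem}

The rate in (ii) is attained by looking at the step which follows an unusually
large value of the noise. Put $\ell=\frac12\sqrt{\ln n}$, $N=|I|$ and
$e_k(t)=y_k-ty_{k-1}$. Let $S_n^*$ be the smallest minimizer on $[-1,1]$ of
the convex function
\begin{equation}\label{2.2}
D(t)=\frac1N\sum_{k\in I}
\exp\Big(\ell\,e_{k-1}(t)-\frac{\ell^2}2+\frac{e_k^2(t)}4\Big)\,.
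\end{equation}

\begin{theorem}\label{Th.2.2}
For $m\ge2$, $K>0$ and $0<\e<1$,
\[
\limsup_{n\to\infty}\ \sup_{S\in\Theta_{K,\e}}\
\sqrt{\ln n}\ \cR^{p_0}_{n,m}(S^*_n,S)<\infty\,.
\]
\end{theorem}

Thus $\sqrt{\ln n}$ is the minimax rate for pairwise and for triplewise
independent noise with Gaussian marginals.

We turn to $m\ge4$. For $\delta>0$ the {\em weak stable local H\"older class}
of \cite{AP} is
\begin{equation}\label{2.3}
\cU_{\delta,n}=\Big\{S\in\Theta_{1/\delta,\e}:\
\Big|\int_{-1}^1\big(S(z_0+uh)-S(z_0)\big)\dd u\Big|\le\delta h^\beta\Big\}\,,
\end{equation}
and the risk is normalized by means of $\tau(S)=1-S^2(z_0)$.

Let $H_d$ be the monic Hermite polynomials, which are orthogonal with respect
to $p_0$ and satisfy $\E H_d^2(G)=d!$. Put
\begin{equation}\label{2.4}
j=\Big\lfloor\frac{m+4}8\Big\rfloor\,,\qquad\text{so that}\qquad
8j-4\le m\le8j+3\,.
\end{equation}
Let $\nu_j$ be the Gauss--Hermite measure with $2j$ nodes. This is the unique
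probability measure on the zeros of $H_{2j}$ whose moments of order at most
$4j-1$ are those of $G$ (see \cite[Section 3.4]{Sz}). It is symmetric and has
no atom at zero. Set
\begin{equation}\label{2.5}
\mu_m=\int|x|\,\nu_j(\mathrm{d}x)\,.
\end{equation}

\begin{theorem}\label{Th.2.3}
For $m\ge4$, $1<\beta<2$, $\delta>0$ and $0<\e<1$,
\[
\liminf_{n\to\infty}\ \inf_{\wt S_n}\ \sup_{S\in\cU_{\delta,n}}\
\tau^{-1/2}(S)\,\varphi_n\,\cR^{p_0}_{n,m}(\wt S_n,S)\ \ge\
\frac{\mu_m}{\sqrt2}\,.
\]
\end{theorem}

\begin{theorem}\label{Th.2.4}
For $m\ge4$, $1<\beta<2$ and $0<\e<1$, the estimator \eqref{1.3} satisfies
\[
\limsup_{\delta\to0}\ \limsup_{n\to\infty}\ \sup_{S\in\cU_{\delta,n}}\
\tau^{-1/2}(S)\,\varphi_n\,\cR_{n,m}(\wh S_n,S)\ \le\ \frac{\mu_m}{\sqrt2}\,.
\]
\end{theorem}

Since $\cR_{n,m}\ge\cR^{p_0}_{n,m}$, the number $\mu_m/\sqrt2$ is the exact
minimax constant for both risks. Its first values are
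\[
\begin{array}{c|cccc}
m&4,\dots,11&12,\dots,19&20,\dots,27&\text{independent noise}\\ \hline
\mu_m/\sqrt2&0.707&0.628&0.605&1/\sqrt\pi\approx0.564
\end{array}
\]
Lemma~\ref{Le.A.4} shows that $\mu_m/\sqrt2>1/\sqrt\pi$ for every $m\ge4$ and
that
\begin{equation}\label{2.6}
\frac{\mu_m}{\sqrt2}=\frac1{\sqrt\pi}
\Big(1+\frac{\pi^2}{6m}+o\Big(\frac1m\Big)\Big)\,,\qquad m\to\infty\,.
\end{equation}

\begin{corollary}\label{Co.2.5}
Let $1<\beta<2$, $0<\e<1$, and let $(m_n)$ be a sequence of positive integers.
The equality
\[
\limsup_{\delta\to0}\ \limsup_{n\to\infty}\ \inf_{\wt S_n}\
\sup_{S\in\cU_{\delta,n}}\ \tau^{-1/2}(S)\,\varphi_n\,
\cR_{n,m_n}(\wt S_n,S)=\frac1{\sqrt\pi}
\]
holds if and only if $m_n\to\infty$.
\end{corollary}

Indeed, the left side is at least $1/\sqrt\pi$, the lower bound for
independent noise \cite[Theorem 2.3]{AP}. If $m_n\to\infty$, it is at most
$\mu_m/\sqrt2$ for every $m\ge4$ by Theorem~\ref{Th.2.4}, and \eqref{2.6}
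applies. Otherwise $m_n\le m$ along a subsequence for some $m\ge4$, and the
left side is at least $\mu_m/\sqrt2$ by Theorem~\ref{Th.2.3}.

\begin{remark}
The proof of Theorem~\ref{Th.2.3} uses the same noise distribution for all
$S$. Hence that bound holds even if the estimator is allowed to depend on $Q$.
In Theorem~\ref{Th.2.1} the marginal density is known and $Q$ is not.
\end{remark}

\begin{remark}
The noise distributions in both lower bounds depend on $n$, as \eqref{2.1}
allows. We make no claim about the smaller classes obtained by adding
stationarity or a mixing condition.
\end{remark}

Below, $C$ and $c$ are positive constants independent of $n$, and $n$ is
sufficiently large. We use the martingale central limit theorem in the
following form (see \cite[Chapter 3]{HH}). The row sums of a martingale
difference array converge in distribution to $G$ if the sums of the
conditional variances tend to one in probability and the sums of the fourth
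moments tend to zero.

\section{Lower bounds}

\subsection{Proof of Theorem \ref{Th.2.1}}

It is enough to take $m=3$. Let $0<\theta\le\min(1/8,1-\e)$ satisfy
$\theta|y_0|\le1/4$. We construct a sequence $Y$ which is a plausible
trajectory both for $S\equiv\theta$ and for $S\equiv-\theta$.

Let $(b_k)_{k\ge1}$ be independent fair bits. Call the index $k$ {\em marked}
if $(b_k,b_{k+1},b_{k+2})=(1,0,0)$. This has probability $1/8$, and among
three consecutive indices at most one is marked. Given the bits, let
$Y_1,\dots,Y_n$ be independent, with density $q_1$ at the marked indices and
$q_0$ at the others. These two densities are even and will be chosen below.
Put
\[
\Lambda=\{b_1=b_2=b_3=0\,,\ |Y_1|\le1/2\}\,.
\]
For $\vartheta=\pm\theta$ define $Z=Z^\vartheta$ by
\[
Z_1=(Y_1-\vartheta y_0)\Chi_\Lambda+\Chi_{\Lambda^c}\,,\qquad
Z_k=Y_k-\vartheta Y_{k-1}\quad(2\le k\le n)\,.
\]
On $\Lambda$, equation \eqref{1.1} with $S\equiv\vartheta$ and $\xi=Z$ gives
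$y=Y$. Each $Z_k$ is independent of the vector $(Z_l)_{|l-k|>3}$. Denote its
distribution by $\lambda_k$. For $k\ge2$ it has a density $p$ which depends
neither on $k$ nor on the sign of $\vartheta$. The Fourier transform of $p$ is
\begin{equation}\label{3.1}
\wh p(\omega)=\tfrac18\,\wh q_1(\omega)\wh q_0(\theta\omega)
+\tfrac18\,\wh q_0(\omega)\wh q_1(\theta\omega)
+\tfrac34\,\wh q_0(\omega)\wh q_0(\theta\omega)\,.
\end{equation}
Let $E_1=[-3/4,3/4]$. Then $\{Z_1\in E_1\}=\Lambda$, and on $E_1$ the measure
$\lambda_1$ has the density
$\frac18q_0(z+\vartheta y_0)\Chi_{(|z+\vartheta y_0|\le1/2)}$.

We will choose $q_0$, $q_1$ and sets $E_2,\dots,E_n$ with the following
properties, uniformly in $n$.
\begin{enumerate}
\item[(a)] The densities $q_0$ on $[-1/2,1/2]$ and $p$ on $E_1$ are bounded
and bounded away from zero.
\item[(b)] $\lambda_k(E_k)\ge1-n^{-2}$ for $k\ge2$.
\item[(c)] For every index set $A$ with $|A|\le3$, one has
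$\Law(Z_A)\le C\bigotimes_{k\in A}\lambda_k$ on $\prod_{k\in A}E_k$.
\end{enumerate}
Suppose this is done. Apply Lemma~\ref{Le.A.1} with $\alpha_k=\lambda_k(E_k)$
for $k\ge2$ and with a constant $\alpha_1>0$, which exists by (a). We obtain
$Q_\vartheta\in\cQ_3(p)$ such that $Q_\vartheta\ge c\Law(Z^\vartheta)$ on
$\prod_kE_k$. The event
\[
\Lambda^*=\{Z^\theta_k\in E_k\text{ and }Z_k^{-\theta}\in E_k
\text{ for all }k\}\subset\Lambda
\]
has probability at least $\P(\Lambda)-2/n\ge c$. For both signs of
$\vartheta$, the distribution of the observations under
$(\vartheta,Q_\vartheta)$ is at least $c\,\P(Y\in\cdot\,,\Lambda^*)$. By the
triangle inequality, every estimator therefore satisfies
\begin{equation}\label{3.2}
\E_{\theta,Q_\theta}|\wt S_n-\theta|+
\E_{-\theta,Q_{-\theta}}|\wt S_n+\theta|\ \ge\ c\,\theta\,.
\end{equation}

{\em Part} (i). Let $q_1$ and $q_0$ be uniform on $[-a,a]$ and on
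$[-3a/4,3a/4]$. Then $\E Y_k^2=79a^2/384$ and $\E Y_k^4=823a^4/10240$, so that
$\E Y_k^4<2(\E Y_k^2)^2$. Choose $a\in(2,3)$ such that
$(1+\theta^2)\E Y_k^2=1$. If $\theta$ is a small enough constant, then
$p\in\cP$. Take $E_k=\bbr$ for $k\ge2$, which gives (b).

At an unmarked index $k\ge2$ the variable $Z_k$ lies in $J=[-7a/8,7a/8]$. At a
marked index its conditional density equals $1/(2a)$ on $J$. Hence
$p\ge1/(16a)$ on $J$, and (a) follows.

To check (c), condition on the bits and split $A$ into maximal runs of
consecutive indices. Different runs involve disjoint sets of the variables
$Y_k$, so they are independent. In each run choose a starting index: the index
$1$ if the run contains it, otherwise the marked index if there is one, and
otherwise any index. On $E_k$ the conditional distribution of the starting
variable $Z_k$ is at most $8\lambda_k$. All other indices of the run are
unmarked; for a run containing $1$ this is because $Z_1\in E_1$. Add them one
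at a time, moving away from the starting index. Each added variable contains a
new $Y_l$ with coefficient $1$ or $-\vartheta$. So its conditional density is
at most $1/\theta$ and vanishes outside $J$. It is therefore at most
$16a\,p/\theta$. This proves (c), and \eqref{3.2} gives (i).

{\em Part} (ii). Take $\theta=1/(2\sqrt{\ln n})$ and
$E_k=[-1/\theta,1/\theta]$ for $k\ge2$. Let $\nn_w$ be the centred Gaussian
density with variance $w$. Put
\[
\gamma=\frac1{64}\,,\qquad v=\frac{1-\gamma}{1+\theta^2}\,,\qquad
w_i=v+\gamma\theta^{2i}\quad(i\ge0)\,,
\]
so that $1/2\le v<w_i\le w_0=1-v\theta^2$. Define
\begin{equation}\label{3.3}
q_0=\nn_v\,,\qquad
q_1=\nn_v+8\sum_{i\ge0}\big(\nn_{w_{2i}}-\nn_{w_{2i+1}}\big)
=\nn_v+8\int_W\partial_w\nn_w\dd w\,,
\end{equation}
where $W=\bigcup_i[w_{2i+1},w_{2i}]\subset[v,v+\gamma]$.

The function $q_1$ has integral one. For $w\in[1/2,1]$ the derivative
$\partial_w\nn_w(x)=\nn_w(x)(x^2-w)/(2w^2)$ is at least $-1$, and it is
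negative only if $|x|<1$. There $\nn_v(x)>1/8=8\gamma$. Hence $q_1$ is a
density. Moreover $\sqrt w\,\nn_w$ is nondecreasing in $w$, and
$\partial_w\nn_w\le\sqrt2\,\partial_w(\sqrt w\,\nn_w)$. Consequently
\begin{equation}\label{3.4}
q_1\le C\,\nn_{w_0}\,.
\end{equation}
By \eqref{3.3} we have $\wh q_1=(1+8F)\,\wh q_0$, where
\[
F(\omega)=\sum_{i\ge0}\big(e^{-\gamma\theta^{4i}\omega^2/2}
-e^{-\gamma\theta^{4i+2}\omega^2/2}\big)\,.
\]
The sum $F(\omega)+F(\theta\omega)$ telescopes to $e^{-\gamma\omega^2/2}-1$.
So \eqref{3.1} becomes
\[
\wh p(\omega)=e^{-v(1+\theta^2)\omega^2/2}
\big(1+F(\omega)+F(\theta\omega)\big)=e^{-\omega^2/2}\,.
\]
Thus $p=p_0$ exactly, and (a) and (b) hold.

To check (c), condition on the bits again. The vector $Z_A$ involves at most
six of the $Y_k$. By \eqref{3.4}, their joint density is at most a constant
times that of independent centred Gaussian variables, with variance $w_0$ at
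the marked indices and $v$ at the others. Hence on $\prod_{k\in A}E_k$ the
density of $Z_A$ is at most a constant times a Gaussian density. Its mean is
zero, apart from the shift $-\vartheta y_0$ in coordinate $1$. Let $\Sigma$ be
its covariance matrix.

At a marked index $\Sigma_{kk}=w_0+\theta^2v=1$. At an unmarked index
$1/2\le\Sigma_{kk}\le v+\theta^2\le1-\gamma/2$. Off the diagonal,
$|\Sigma_{kl}|\le\theta$ if $|k-l|=1$, and $\Sigma_{kl}=0$ otherwise. In each
adjacent pair $k,l$ one index, say $l$, is unmarked, and
\[
2\theta|z_kz_l|\le\frac\gamma4z_l^2+\frac{4\theta^2}\gamma z_k^2\,.
\]
An index belongs to at most two such pairs. So the eigenvalues of $\Sigma$ lie
in $[1/4,\,1+8\theta^2/\gamma]$. On $\prod_{k\in A}E_k$ the density of $Z_A$
is therefore at most
\[
C\prod_{k\in A,\,k\ge2}\exp\Big(-\frac{z_k^2}2+\frac{4\theta^2z_k^2}\gamma\Big)
\le C\prod_{k\in A,\,k\ge2}p_0(z_k)\,.
\]
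The density of $\lambda_1$ is bounded below on the range of $Z_1$ over
$\Lambda$, so (c) follows. Now \eqref{3.2} gives (ii). This proves
Theorem~\ref{Th.2.1}. \qed

\subsection{Proof of Theorem \ref{Th.2.3}}

We use a parametric family as in \cite{GP,AP}. Let $V$ be a continuously
differentiable function which vanishes outside $(-1,1)$, with $V(0)=1$ and
$\int V=2$. It can be chosen with $\sigma^2=\int V^2$ as close to $2$ as we
wish. Fix $b>0$ and put
\[
S_u(x)=\frac{u}{\sigma\varphi_n}\,V\Big(\frac{x-z_0}h\Big)\,,\qquad|u|\le b\,.
\]
For these functions the integral in \eqref{2.3} is zero, $\|S_u\|\to0$ and
$\|\dot S_u\|\le Ch^{\beta-1}\to0$. So they belong to $\cU_{\delta,n}$ for
large $n$. Write $S_u(x_k)=ua_k$. Then $a_1=a_2=0$ for large $n$, and
\begin{equation}\label{3.5}
\sum_ka_k^2\to1\,,\qquad\max_k|a_k|\to0\,.
\end{equation}
Let $\P$ be the standard Gaussian measure on $\bbr^n$, and let
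\begin{equation}\label{3.6}
\zeta(\xi)=\sum_{k=2}^na_k\,\xi_{k-1}\xi_k\,.
\end{equation}

Now we choose the noise. Fix $\eta>0$. By Lemma~\ref{Le.A.3} there is an even
density $g=fp_0$, with $f$ bounded and uniformly continuous, whose moments of
order at most $m/2$ are those of $G$ and for which
\begin{equation}\label{3.7}
\int|z|\,g(z)\dd z\ge\mu_m-\eta\,.
\end{equation}
By Lemma~\ref{Le.A.2} there are $Q_n\in\cQ_m(p_0)$ whose total variation
distance from the measure $f(\zeta)\,\P$ tends to zero.

The noise corresponding to the observation $y$ and the parameter $u$ is
$\xi^u_k=y_k-ua_ky_{k-1}$. This change of variables has Jacobian one. So the
noise measure $f(\zeta)\,\P$ induces a measure on the observations whose
density with respect to $\P$ is
\[
\rho_n(u)=f\big(\zeta(\xi^u)\big)\,
\exp\Big(u\,\zeta(y)-\frac{u^2}2\sum_ka_k^2y_{k-1}^2\Big)\,.
\]
Here
\[
\zeta(\xi^u)=\zeta(y)-u\sum_ka_k^2y_{k-1}^2-u\sum_ka_ka_{k-1}y_{k-2}y_k
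+u^2\sum_ka_k^2a_{k-1}y_{k-2}y_{k-1}\,.
\]
Under $\P$ the three sums tend in $L^2$ to $1$, $0$ and $0$, by \eqref{3.5}.
Also $\zeta(y)$ converges in distribution to $G$, by the martingale central
limit theorem. Hence, in $\P$-probability,
\begin{equation}\label{3.8}
\sup_{|u|\le b}\Big|\rho_n(u)-\frac{g(\zeta(y)-u)}{p_0(\zeta(y))}\Big|\to0\,.
\end{equation}
The limit experiment is thus a location model with error density $g$.

We finish with the usual Bayes argument (cf.\ \cite{IH}). For an estimator
$\wt S_n$, let $T$ be the projection of $\sigma\varphi_n\wt S_n$ onto
$[-b,b]$. Since $\tau(S)\le1$ and $|T-u|\le2b$,
\begin{align*}
\sigma\sup_{S\in\cU_{\delta,n}}\tau^{-1/2}(S)\,\varphi_n\,
\cR^{p_0}_{n,m}(\wt S_n,S)
&\ge\frac1{2b}\int_{-b}^b\E_{S_u,Q_n}|T-u|\dd u\\
&\ge\frac1{2b}\,\E\min_{|t|\le b}\int_{-b}^b|t-u|\,\rho_n(u)\dd u-o(1)\,.
\end{align*}
The last expectation is taken under $\P$, and the term $o(1)$ does not depend
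on the estimator. By \eqref{3.8} and Fatou's lemma for convergence in
distribution, the lower limit of the right side is at least
\begin{equation}\label{3.9}
\frac1{2b}\int_\bbr\ \min_{|t|\le b}\int_{-b}^b|t-u|\,g(x-u)\dd u\dd x\,.
\end{equation}
If $b>1$ and $|x|\le b-\sqrt b$, restrict the inner integral to
$|x-u|\le\sqrt b$. Since $g$ is even, the restricted integral is smallest at
$t=x$. So \eqref{3.9} is at least
\[
\frac{b-\sqrt b}{b}\int_{-\sqrt b}^{\sqrt b}|z|\,g(z)\dd z\,.
\]
Let $b\to\infty$ and use \eqref{3.7}. Then let $\eta\to0$ and
$\sigma^2\to2$. This proves Theorem~\ref{Th.2.3}. \qed

\section{Upper bounds}

In this section $\theta=S(z_0)$ and $\tau=\tau(S)\in[\e,1]$. Note that
$N=2nh+O(1)$. All estimates are uniform in $S$ and in the noise distribution.

\subsection{Proof of Theorem \ref{Th.2.2}}

Let $Q\in\cQ_2(p_0)$. For $k\in I$ put
\[
W_k=N^{-1}\exp(\ell\,\xi_{k-1}-\ell^2/2)\,.
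\]
The sums $\sum W_k$ and $\sum W_k\xi_{k-1}$ have means $1$ and $\ell$. By
pairwise independence their variances are at most $e^{\ell^2}/N$ and
$(1+4\ell^2)e^{\ell^2}/N$. Since $e^{\ell^2}=n^{1/4}$ and $N\ge\sqrt n$, the
event
\[
\Gamma=\Big\{\tfrac12\le\sum W_k\le2\,,\quad\sum W_k\xi_{k-1}\ge\tfrac\ell2\,,
\quad\max_{k\le n}|\xi_k|\le4\ell\Big\}
\]
has probability at least $1-Cn^{-1/4}$. Define
\begin{align*}
R&=2\sum_{k\in I}W_k\big(|\xi_k|+|y_{k-2}|\big)\,,\\
D_0(d)&=\sum_{k\in I}W_k
\exp\Big(\ell d\,y_{k-2}+\frac{(\xi_k+d\,y_{k-1})^2}4\Big)\,.
\end{align*}
From \eqref{1.1},
\begin{equation}\label{4.1}
|y_k|\le|y_0|+\sum_{i=1}^k(1-\e)^{k-i}|\xi_i|\,.
\end{equation}
The weight $W_k$ is independent of each single $\xi_i$ with $i\ne k-1$. Hence
\begin{equation}\label{4.2}
\E_{S,Q}R\le C\,,\qquad\E_{S,Q}D_0(0)=\E e^{G^2/4}=\sqrt2\,.
\end{equation}

From now on we work on $\Gamma$. By \eqref{4.1}, $\max_k|y_k|\le C\ell$. So
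for $|t|\le1$ and for the indices occurring in \eqref{2.2},
\[
e_k(t)=\xi_k+(\theta-t)\,y_{k-1}+O(h\ell)\,.
\]
As $h\ell^2\to0$, this gives
\begin{equation}\label{4.3}
\sup_{|t|\le1}|\ln D(t)-\ln D_0(\theta-t)|\le1\,.
\end{equation}
Put $d=\theta-S_n^*$ and $x=\ell|d|$, and note that $|d|\le2$. Let
$\langle\cdot\rangle$ denote the average over $k\in I$ with weights
proportional to $W_k$. We have $\langle\xi_{k-1}\rangle\ge\ell/4$ and
$y_{k-1}=\xi_{k-1}+S(x_{k-1})y_{k-2}$. Therefore
\[
|\langle y_{k-2}\rangle|\le R\,,\qquad
|\langle\xi_k+d\,y_{k-1}\rangle|\ge x/4-2R\,.
\]
Jensen's inequality, \eqref{4.3} and $D(S_n^*)\le D(\theta)$ yield
\[
-\ln2-xR+\tfrac14\,(x/4-2R)_+^2\ \le\ \ln D_0(d)\ \le\ 2+\ln D_0(0)
\ \le\ 1+D_0(0)\,.
\]
If $x\ge512R$, the left side is at least $x^2/512-\ln2$. Thus in all cases
$x\le C(1+R+D_0(0))$ on $\Gamma$. By \eqref{4.2},
\[
\ell\,\E_{S,Q}|S_n^*-\theta|\le C+C\ell\,n^{-1/4}\,.
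\]
This proves Theorem~\ref{Th.2.2}. \qed

\subsection{Proof of Theorem \ref{Th.2.4}}

Fix $\delta>0$, and let $S\in\cU_{\delta,n}$, $p\in\cP$ and $Q\in\cQ_m(p)$. We
write $\E$ for $\E_{S,Q}$ and $\|\cdot\|_2$ for the corresponding $L^2$ norm.
Constants depend on $\delta$ only if they are written $C_\delta$. Put
\begin{gather*}
\wt A_n=\frac\tau NA_n\,,\qquad
\zeta_n=\sqrt{\frac\tau N}\sum_{k\in I}y_{k-1}\xi_k\,,\\
B_n=\sqrt{\frac\tau N}\sum_{k\in I}(S(x_k)-\theta)\,y_{k-1}^2\,,
\end{gather*}
and let $\Gamma=\{A_n\ge\kappa_nnh\}$. Then
\begin{equation}\label{4.4}
\frac{\varphi_n}{\sqrt\tau}\,(\wh S_n-\theta)=
-\frac{\varphi_n\theta}{\sqrt\tau}\,\Chi_{\Gamma^c}
+\frac{\varphi_n}{\sqrt N}\,\frac{\zeta_n+B_n}{\wt A_n}\,\Chi_\Gamma\,,
\end{equation}
and $\varphi_n/\sqrt N\to1/\sqrt2$.

By Lemma~\ref{Le.A.5}, $|\E\wt A_n-1|\le C_\delta h$ and
$\Var\wt A_n\le C/N\le Ch^2$. Chebyshev's inequality gives
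$\P_{S,Q}(\Gamma^c)\le C/N$, so the first term in \eqref{4.4} tends to zero in
$L^1$. On $\Gamma$ we have $\wt A_n\ge c\,\kappa_n$, and hence
\[
\big\|(\wt A_n^{-1}-1)\Chi_\Gamma\big\|_2\le C_\delta\,h/\kappa_n\to0\,.
\]
Next, $|S(x_k)-\theta|\le h/\delta$ on $I$. Comparison with the integral in
\eqref{2.3} gives
\[
\Big|\sum_{k\in I}(S(x_k)-\theta)\Big|\le\delta\varphi_n+C_\delta h\,.
\]
So Lemma~\ref{Le.A.5} implies $|\E B_n|\le C\delta+C_\delta\varphi_nh^2+o(1)$,
$\Var B_n\le C_\delta h^2$ and $\|\zeta_n\|_2\le C$. Here
$\varphi_nh^2=h^{2-\beta}\to0$. By \eqref{4.4} and the Cauchy--Schwarz
inequality,
\begin{equation}\label{4.5}
\frac{\varphi_n}{\sqrt\tau}\,\E|\wh S_n-\theta|\le
\frac1{\sqrt2}\,\E|\zeta_n|+C\delta+o(1)\,.
\end{equation}

It remains to bound $\E|\zeta_n|$. Fix $L\ge2\sqrt{\sigma^*}$. Let $\xi'_k$ be
the variable $\xi_k\Chi_{(|\xi_k|\le L)}$, centred and scaled to variance one.
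Then $|\xi_k'|\le4L$ and $\|\xi_k-\xi_k'\|_2\le2\sqrt{\sigma^*}/L$. Define
$\zeta_n'$ in the same way as $\zeta_n$, from equation \eqref{1.1} with noise
$\xi'$ and initial value zero. Apart from the contribution of $y_0$, which
tends to zero in $L^2$, the difference $\zeta_n-\zeta_n'$ equals
\[
\sum_{k\in I}\ \sum_{1\le i<k}c_{ik}\,(\xi_i\xi_k-\xi_i'\xi_k')\,,\qquad
c_{ik}=\sqrt{\frac\tau N}\prod_{i<l<k}S(x_l)\,.
\]
These summands are orthogonal because $m\ge4$, and $\sum c_{ik}^2\le C$. Thus
\begin{equation}\label{4.6}
\|\zeta_n-\zeta_n'\|_2\le C/L+o(1)\,,
\end{equation}
with $C$ independent of $L$.

Let $\Phi$ be the polynomial of Lemma~\ref{Le.A.3}. Its degree is at most
$4j-2$, and $\zeta_n'$ is a quadratic form in $\xi'$. So each monomial of
$\Phi(\zeta_n')$ involves at most $8j-4\le m$ noise variables. Writing $\E^*$
for the expectation under independent noise with density $p$, we get
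\begin{equation}\label{4.7}
\E|\zeta_n'|\le\E\,\Phi(\zeta_n')=\E^*\Phi(\zeta_n')\,.
\end{equation}
Under independent noise, $\zeta_n'$ is a sum of $N$ martingale differences
bounded by $CL^2/\sqrt N$. The sum of their conditional variances tends to one
in probability, by Lemma~\ref{Le.A.5} applied to $\xi'$. Hence $\zeta_n'$
converges in distribution to $G$ along any sequence of admissible pairs
$(S,p)$. All its moments are bounded, by Azuma's inequality. So the right side
of \eqref{4.7} tends to $\E\Phi(G)=\mu_m$, uniformly in $(S,p)$.

Combine this with \eqref{4.5} and \eqref{4.6}. Then let $L\to\infty$ and
$\delta\to0$. This proves Theorem~\ref{Th.2.4}. \qed

\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

The first two lemmas produce distributions which are exactly $m$-wise
independent. In the first, local dependences are cancelled by mixing, as in
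\cite{AGM}. For $m=3$ many of them can be cancelled at the same time, so the
cost does not grow with $n$.

\begin{lemma}\label{Le.A.1}
Let $Z=(Z_1,\dots,Z_n)$ have marginals $\lambda_k$, and let each $Z_k$ be
independent of $(Z_l)_{|l-k|>3}$. Let $E_k$ be Borel sets with
$\lambda_k(E_k)>0$, and put $\lambda_k'=\lambda_k(\,\cdot\,|E_k)$. Assume
that, for some $C_0\ge1$,
\[
\Law(Z_A)\le C_0\bigotimes_{k\in A}\lambda_k\quad\text{on }\prod_{k\in A}E_k
\qquad\text{whenever }|A|\le3\,.
\]
Let $p$ be a density with $p(x)\,\mathrm{d}x\ge\alpha_k\lambda_k'$ for some
numbers $\alpha_k\in(0,1]$. Then there is $Q\in\cQ_3(p)$ such that
\[
Q\ge c\,\alpha_1\cdots\alpha_n\,\Law(Z)\quad\text{on }\prod_{k=1}^nE_k\,,
\]
where $c>0$ depends only on $C_0$.
\end{lemma}

\begin{proof}
Replace each $Z_k\notin E_k$ by an independent variable with distribution
$\lambda'_k$. The resulting vector $Z'$ has marginals $\lambda_k'$ and the
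same independence property, and $\Law(Z')\ge\Law(Z)$ on $\prod_kE_k$. Let
$|A|\le3$. Splitting according to which coordinates were replaced, we see that
$Z'_A$ has a density $r_A\le8C_0$ with respect to
$\bigotimes_{k\in A}\lambda'_k$. Its Hoeffding decomposition is
\[
r_A=\sum_{B\subset A}u_B\,,\qquad
u_B=\sum_{D\subset B}(-1)^{|B\setminus D|}\,r_D\,,\qquad u_\emptyset=1\,.
\]
We have $|u_B|\le U:=64C_0$, and $u_B$ integrates to zero in each of its
variables. Also $u_B=0$ if some element of $B$ is at distance more than $3$
from all the others. So the only nonempty sets which contribute belong to the
family $\cB$ of sets with two or three elements and diameter at most $6$.

Classify the sets $B\in\cB$ by the shape $B-\min B$ and by $\min B$ modulo
$7$. This gives $147$ classes $\cB_i$, each consisting of disjoint sets. Let
$Q_i$ be the probability measure with density
\[
\prod_{B\in\cB_i}\big(1-u_B/U\big)
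\]
with respect to $\bigotimes_k\lambda'_k$. A set $A$ with $|A|\le3$ cannot
contain two disjoint members of $\cB$. Therefore the marginal of $Q_i$ on $A$
has the density $1-U^{-1}\sum_{B\in\cB_i,\,B\subset A}u_B$. It follows that
\[
Q'=\frac{\Law(Z')+U\sum_iQ_i}{1+147\,U}
\]
has marginal density one on every such $A$. That is, $Q'$ is triplewise
independent with marginals $\lambda_k'$.

Finally, independently for each $k$, keep the $k$th coordinate with
probability $\alpha_k$, and otherwise redraw it from
$(p(x)\,\mathrm{d}x-\alpha_k\lambda_k')/(1-\alpha_k)$. This preserves
triplewise independence. It gives $Q\in\cQ_3(p)$ with
$Q\ge\alpha_1\cdots\alpha_nQ'$.
\end{proof}

\begin{lemma}\label{Le.A.2}
Let $\zeta$ be given by \eqref{3.5}--\eqref{3.6}, and let $\P$ be the standard
Gaussian measure on $\bbr^n$. Let $f\ge0$ be bounded and continuous, with
$\E f(G)G^d=\E G^d$ for all integers $0\le d\le m/2$. Then there are functions
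$F_n\ge0$ such that $F_n\P\in\cQ_m(p_0)$ and $\E|F_n-f(\zeta)|\to0$.
\end{lemma}

\begin{proof}
Write $\xi_k=s_kr_k$ with $r_k=|\xi_k|$. Under $\P$ the signs $s_k$ are
independent, uniform, and independent of $r=(r_k)$. Let $\cL\subset L^2(\P)$
consist of the functions which, for fixed $r$, are polynomials of degree at
most $m$ in the signs. The orthogonal projection $\Pi$ onto $\cL$ acts
separately for each $r$. Every bounded function of at most $m$ coordinates
belongs to $\cL$. So $F\P\in\cQ_m(p_0)$ whenever $F\ge0$ and $\Pi F=1$.

We first show that
\begin{equation}\label{A.1}
\E\big(\Pi(f(\zeta)-1)\big)^2\to0\,.
\end{equation}
The variable $\zeta$ converges in distribution to $G$. It is a centred
Gaussian quadratic form with bounded variance, so all its moments are bounded
and converge. Put $X_k=a_k\xi_{k-1}\xi_k$ and
\[
\zeta^{(d)}=\sideset{}{^*}\sum X_{k_1}\cdots X_{k_d}\,,
\]
where the sum runs over ordered tuples whose entries differ pairwise by at
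least $2$. Each term is a multiple of a product of $2d$ distinct coordinates.
Hence $\Pi\zeta^{(d)}=0$ if $2d>m$.

Every monomial of $H_d(\zeta)-\zeta^{(d)}$ involves fewer than $2d$
coordinates, so this difference is orthogonal to $\zeta^{(d)}$. A finite set
of integers has at most one partition into adjacent pairs. By \eqref{3.5} it
follows that
\[
\E(\zeta^{(d)})^2=d!\,\sideset{}{^*}\sum a_{k_1}^2\cdots a_{k_d}^2\to d!\,.
\]
Consequently
\[
\E\big(H_d(\zeta)-\zeta^{(d)}\big)^2=\E H_d^2(\zeta)-\E(\zeta^{(d)})^2\to0\,,
\]
and $\Pi H_d(\zeta)\to0$ in $L^2$ for every $d>m/2$. By assumption, the
Hermite expansion of $f-1$ contains only such $d$. If $f_M$ is its $M$th
partial sum, the upper limit in \eqref{A.1} is therefore at most
$\E(f(G)-1-f_M(G))^2$. Letting $M\to\infty$ gives \eqref{A.1}.

The correction of $f(\zeta)$ follows the argument of O'Donnell and Zhao
\cite{OZ}. Fix $r$, and regard $\psi=f(\zeta)$ as a function on $\{-1,1\}^n$.
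Let $\E_s$ and the norms refer to the uniform measure on this cube. Put
$\Delta=\|\Pi(\psi-1)\|_2$. Linear programming duality gives
\begin{equation}\label{A.2}
\min_{F\ge0,\ \Pi F=1}\E_s|F-\psi|=\max_{t,\,w}\ \E_s(t\psi-w)\,.
\end{equation}
The maximum is over the functions $t$ with $|t|\le1$ and the polynomials
$w\ge t$ of degree at most $m$.

Take a maximizing pair. The value is nonnegative, so
$\E_sw\le\E_s\psi\le1+\Delta$. As $w+1\ge0$, we get $\|w+1\|_1\le2+\Delta$.
Bonami's inequality \cite{Bo} states that $\|q\|_4\le3^{m/2}\|q\|_2$ for
polynomials $q$ of degree at most $m$ on the cube. With H\"older's inequality
it gives $\|q\|_2\le3^m\|q\|_1$. Since $\psi\ge0$ and $t\le w$, the value of
\eqref{A.2} is at most
\[
\E_s\,w(\psi-1)\le\|w\|_2\,\Delta\le\big(1+3^m(2+\Delta)\big)\Delta\,.
\]
For each $r$ let $F_n$ be the minimizer in \eqref{A.2} with the least $L^2$
norm. It depends measurably on $r$. Now integrate the last bound in $r$ and
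use \eqref{A.1}, which says that $\E\Delta^2\to0$.
\end{proof}

The next lemma is an instance of the classical Chebyshev--Markov theory of
moment problems, in the form needed above.

\begin{lemma}\label{Le.A.3}
Let $m\ge4$, and let $j$ and $\mu_m$ be given by \eqref{2.4}--\eqref{2.5}.
\begin{enumerate}
\item[\rm(i)] There is a polynomial $\Phi$ of degree at most $4j-2$ such that
$\Phi(x)\ge|x|$ on $\bbr$ and $\E\Phi(G)=\mu_m$.
\item[\rm(ii)] For every $\eta>0$ there is an even density $g=fp_0$ which
satisfies \eqref{3.7} and whose moments of order at most $m/2$ are those of
$G$. The function $f$ is continuous, and constant outside a compact set.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $t_1,\dots,t_j$ be the positive zeros of $H_{2j}$. Let $T$ be the
polynomial of degree at most $2j-1$ which has the same value and the same
derivative as $\sqrt u$ at each point $u=t_i^2$. The derivative of order $2j$
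of $\sqrt u$ is negative. So the remainder formula for Hermite interpolation
gives $T(u)\ge\sqrt u$ for $u\ge0$. Take $\Phi(x)=T(x^2)$. Then
$\E\Phi(G)=\int\Phi\dd\nu_j=\mu_m$.

(ii) Since $m/2<4j+2$, it suffices to match the moments of orders
$0,2,\dots,4j$. The measure $\nu_j$ matches all but the last. The polynomial
$H_{2j}^2$ is monic and vanishes on the support of $\nu_j$, so
\[
\E G^{4j}-\int x^{4j}\,\nu_j(\mathrm{d}x)=\E H_{2j}^2(G)=(2j)!\,.
\]
Let $\chi_R$ be an even continuous density supported in $[-1/R,1/R]$, and let
$\delta_x$ be the unit mass at $x$. For $0<\alpha<1$ put
\[
g_R=\alpha\,p_0+(1-\alpha)\,\chi_R*
\Big(\nu_j+\frac{(2j)!}{2R^{4j}}\,(\delta_R+\delta_{-R})\Big)\,.
\]
As $R\to\infty$, the moments of $g_R$ of orders $0,2,\dots,4j$ tend to those
of $G$. Also $\int|z|g_R(z)\dd z\to\alpha\E|G|+(1-\alpha)\mu_m$.

Fix even continuous functions $\psi_0,\dots,\psi_{2j}$ supported in $[-1,1]$
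such that $\int x^{2l}\psi_i(x)\dd x=\Chi_{(i=l)}$ for $0\le i,l\le2j$. Adding
a linear combination of them to $g_R$ makes the moments exact. The
coefficients tend to zero as $R\to\infty$. Since $g_R\ge\alpha p_0$, the sum
$g$ is nonnegative for large $R$. Outside a compact set $g/p_0=\alpha$. It
remains to take $\alpha$ small and then $R$ large.
\end{proof}

\begin{lemma}\label{Le.A.4}
For every $m\ge4$ one has $\mu_m>\sqrt{2/\pi}$. Moreover, \eqref{2.6} holds.
\end{lemma}

\begin{proof}
Write $H=H_{2j}$. We have $H(0)=(-1)^j(2j-1)!!$ and
\[
T_j(s):=\frac{H(\mathrm{i}s)}{H(0)}
=\sum_{l=0}^j\frac{2^l\,j(j-1)\cdots(j-l+1)}{(2l)!}\,s^{2l}\,.
\]
For $s>0$ the function $(1-H(x)/H(\mathrm{i}s))/(x^2+s^2)$ is a polynomial of
degree $2j-2$ in $x$. On the support of $\nu_j$ it equals $1/(x^2+s^2)$. Hence
\[
\E\frac1{G^2+s^2}-\int\frac{\nu_j(\mathrm{d}x)}{x^2+s^2}
=\frac1{H(\mathrm{i}s)}\,\E\frac{H(G)}{G^2+s^2}\,.
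\]
We combine this with the identities
\[
|x|=\frac2\pi\int_0^\infty\Big(1-\frac{s^2}{x^2+s^2}\Big)\dd s\,,\qquad
\frac s{x^2+s^2}=\int_0^\infty e^{-s\omega}\cos(\omega x)\dd\omega
\]
and $\E H(G)\cos(\omega G)=(-1)^j\omega^{2j}e^{-\omega^2/2}$. The result is
\begin{equation}\label{A.3}
\mu_m=\sqrt{\frac2\pi}\,\Big(1+\int_0^\infty
\frac{s\,\E e^{-sX_j}}{T_j(s)}\dd s\Big)\,,
\end{equation}
where $X_j>0$ and $X_j^2$ is chi-square with $2j+1$ degrees of freedom. The
integral is positive, which proves the first claim.

Substitute $s=u/\sqrt{2j}$. As $j\to\infty$, $X_j/\sqrt{2j}\to1$ in
probability and $T_j(u/\sqrt{2j})\to\cosh u$. For $j\ge2$ we also have
$T_j(u/\sqrt{2j})\ge1+u^4/48$. By dominated convergence, the integral in
\eqref{A.3} is equivalent to
\[
\frac1{2j}\int_0^\infty\frac{u\,e^{-u}}{\cosh u}\dd u=\frac{\pi^2}{48j}\,.
\]
Since $j\sim m/8$, this gives \eqref{2.6}.
\end{proof}

The last lemma records moment bounds of the kind proved in \cite{AP} for
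independent noise.

\begin{lemma}\label{Le.A.5}
Let the $\xi_k$ in \eqref{1.1} be four-wise independent, with mean zero,
variance one and fourth moments at most $M$. Then, for $S\in\Theta_{K,\e}$,
real numbers $c_k$ and large $n$,
\begin{gather*}
\max_{k\in I}\Big|\E y_{k-1}^2-\frac1{\tau(S)}\Big|\le C(1+K)h\,,\qquad
\E\Big(\sum_{k\in I}y_{k-1}\xi_k\Big)^2\le CN\,,\\
\Var\Big(\sum_{k\in I}c_ky_{k-1}^2\Big)\le CN\max_{k\in I}c_k^2\,,
\end{gather*}
where $C$ depends only on $\e$, $M$ and $y_0$.
\end{lemma}

\begin{proof}
These quantities are determined by the joint moments of the noise of degree at
most four. So we may assume that the $\xi_k$ are independent. By \eqref{4.1}
and Minkowski's inequality, $\E y_k^4\le C$. The second bound follows because
the summands are orthogonal. The third follows from
\[
\operatorname{Cov}(y_k^2,y_l^2)=\Var(y_k^2)\prod_{k<i\le l}S^2(x_i)\,,
\qquad k\le l\,.
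\]
Finally, the numbers $d_k=\E y_k^2-1/\tau(S)$ satisfy
\[
d_k=S^2(x_k)\,d_{k-1}+\frac{S^2(x_k)-S^2(z_0)}{\tau(S)}\,.
\]
For $k\in I$, iteration gives
\[
|d_{k-1}|\le C(1-\e)^{2(k-1)}+
CK\sum_{i\ge0}(1-\e)^{2i}\Big(h+\frac{i+1}n\Big)\le C(1+K)h\,,
\]
since $k\ge n(z_0-h)$.
\end{proof}

\end{document}
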